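# Near-Optimal Elicitation by Set Questions for the Topological Sorting-Based Maximal Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An acyclic preference relation on the $m$ edges of a graph leaves $N$ maximal spanning trees: those that Kruskal's algorithm builds from its linear extensions. A user holds one of these extensions and answers questions about it without error. With unrestricted computation, we identify the user's tree by at most $2\log_2 N$ questions, each asking for the best or the worst edge of a set. Next, we give an always correct randomized polynomial-time algorithm, built on preferential consistency. It asks $O(\log N\log^2 m)$ yes/no questions in expectation, each comparing one edge with a set of edges. On every instance, this is within a factor $O(\log^2 m)$ of what any yes/no dialogue needs. Both results extend to the greedy algorithm of any integer-valued submodular function.

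## 1 INTRODUCTION

Let $G=(V,E)$ be a connected undirected graph with $m\ge2$ edges, parallel edges being allowed. Let $\succcurlyeq_E$ be a **P-acyclic** preference relation on $E$, that is, one without a circuit of strict preferences. A spanning tree is **maximal** if Kruskal's algorithm returns it on some linear extension of $\succcurlyeq_E$. We denote by $N$ the number of maximal trees. Finding one of them is the problem ST/TOSORT-VSMAX/MAX of Joseph [10]. We study the problem of finding the one that the user wants:

EL(ST/TOSORT-VSMAX/MAX): Given $G$, $\succcurlyeq_E$, and a user who correctly answers questions about an unknown linear extension $\sigma$ of $\succcurlyeq_E$, return the tree that Kruskal's algorithm builds from $\sigma$.

Perny and Spanjaard [18] support such a decision by listing the preferred trees, which may be exponentially many. Joseph [10] replaces this list by *global preferential consistency*: he computes in polynomial time the edges belonging to some maximal tree. His aim is a decision support system in which polynomially many local actions lead the user to a suitable tree. He observes that such a process need not end in a preferred solution. We let the system ask questions instead, and we investigate how short a dialogue can be if it must always end in the right tree.

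Counting shows that $\log_2N$ yes/no questions are necessary. This number can be far smaller than $m$.

**Example 1.** Take a path of $n$ pairs of parallel edges $a_i,b_i$, with $a_1\succ\dots\succ a_n$ and $b_n\succ\dots\succ b_1$. Consistency removes no edge, and there are $\binom{2n}{n}$ linear extensions. Yet the only maximal trees are the $n+1$ sets $\{a_1,\dots,a_j,b_{j+1},\dots,b_n\}$.

The counting bound is attained up to a constant factor for sorting under partial information [7, 11, 12] and for identifying an order ideal [14]. For spanning trees, the known bounds are expressed in $m$. A linear number of edge comparisons suffices [13, 20], and so do $O(m\log m)$ comparisons between trees [4]. Regret-based elicitation on matroids is studied in [1]. To our knowledge, no previous method comes within a polylogarithmic factor of $\log N$ for every graph and every preference relation.

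Pairwise comparisons cannot achieve this, since $m$ incomparable parallel edges require $m-1$ of them. We show that simple questions about *sets* of edges can.

* At most $2\log_2N$ questions "which edge of $S$ is the best?" or "which is the worst?" suffice, if computation is unrestricted (Theorem 1). Consequently, $\Theta(\log N)$ pairwise comparisons are necessary and sufficient for relations of bounded width.
* In randomized polynomial time, an expected $O(\log N\log^2m)$ questions "is some edge of $S$ better than $p$?" or "is some edge of $S$ worse than $p$?" suffice (Theorem 2). This holds although $\log N$ is NP-hard to approximate within $m^{1-\varepsilon}$.
* With the latter questions, randomization is indispensable, and some graphs require $\Omega(\log N\log m)$ of them (Theorem 3).

After some prerequisites (§ 2), we define the questions and relate consistency to counting (§ 3). We then treat best and worst choices (§ 4), give the polynomial-time algorithm and the lower bounds (§ 5), and close with open problems (§ 6).

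## 2 PREREQUISITES IN ORDERS AND GREEDY SOLUTIONS

### 2.1 Preference relation

We write $\succ$ for the transitive closure of the strict part of $\succcurlyeq_E$. A **linear extension** is a listing of $E$ in which $e$ precedes $f$ whenever $e\succ f$. We fix one known linear extension $\tau$, and put
$$C(e)=\{f: f\succ e\},\qquad {\uparrow}e=C(e)\cup\{e\},\qquad {\downarrow}e=\{f:e\succ f\}\cup\{e\}.$$
For $X\subseteq E$, let ${\uparrow}X=\bigcup_{e\in X}{\uparrow}e$. The set $X$ is **initial** if ${\uparrow}X=X$. An **antichain** is a set of edges pairwise incomparable for $\succ$, and the **width** $w$ is the largest size of an antichain. We abbreviate $X\cup\{e\}$ and $X\setminus\{e\}$ to $X+e$ and $X-e$. The symbol $\log$ denotes the binary logarithm.

### 2.2 Greedy solutions and tight sets

Let $r(X)$ be the size of a largest forest contained in $X$. For $e\notin X$, let $r(e\mid X)=r(X+e)-r(X)$. We shall only use that $r$ is integer-valued, that $r(\emptyset)=0$, and that $r$ is **submodular**: $r(e\mid X)$ does not increase when $X$ grows.

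From now on, an **instance** is any such function $r$, given by an evaluation oracle, together with $\succ$. We keep calling the elements of $E$ edges. Polynomial time refers to $m$ and to the encoding length of the values of $r$.

For $x\in\mathbb Z^E$, put $x(X)=\sum_{e\in X}x_e$ and $\delta_x(X)=r(X)-x(X)$. The vector $x$ is a **base** if $\delta_x\ge0$ and $\delta_x(E)=0$. A set $X$ is then **tight** if $\delta_x(X)=0$. The **greedy solution** of a listing $\rho$ is given by
$$g(\rho)_e=r(e\mid\text{the edges preceding $e$ in $\rho$}).$$
The **maximal solutions** are the greedy solutions of the linear extensions, and $N$ is their number. They are the vertices of a base polyhedron [8], studied for matroids in [2]. The user's solution is $x^*=g(\sigma)$.

The following facts are classical [5, 8].

**Properties 1.**

(a) $g(\rho)$ is the unique base for which all prefixes of $\rho$ are tight.

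(b) The tight sets of a base $x$ are closed under union and intersection. So each edge $e$ lies in a smallest tight set $T_x(e)$, and $X$ is tight iff $T_x(e)\subseteq X$ for all $e\in X$.

(c) For $f\ne b$, the largest $\varepsilon$ such that $x+\varepsilon(\mathbf 1_f-\mathbf 1_b)$ is a base equals $\min\{\delta_x(X):f\in X,\ b\notin X\}$. It is at least $1$ iff $b\in T_x(f)$.

The minimum in (c), and hence $T_x(f)$, is computable in polynomial time by submodular function minimization [19].

*Remark 1.* In a graph, the bases are the incidence vectors of the spanning trees, and $g$ is Kruskal's algorithm. The set $T_x(f)$ is $\{f\}$ for a tree edge, and the fundamental cycle of $f$ otherwise.

For initial sets $Y\subseteq F$, the **section** $[Y,F]$ is the instance on $F\setminus Y$ with the restricted order and the function $X\mapsto r(Y\cup X)-r(Y)$. In a graph, it contracts $Y$ and deletes $E\setminus F$. Its number of maximal solutions is denoted by $N(Y,F)$.

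**Lemma 1.** Let $\rho$ be a linear extension, and let $Y\subseteq F$ be initial sets tight for $g(\rho)$. Listing $Y$, $F\setminus Y$ and $E\setminus F$ in turn, each in the order $\rho$, gives a linear extension with the same greedy solution. In particular, $g(\rho)$ restricts to a maximal solution of $[Y,F]$.

**Proof:** Each new prefix has the form $Q\cap Y$, $Y\cup(Q\cap F)$ or $F\cup Q$, with $Q$ a prefix of $\rho$. It is therefore tight, and Properties 1(a) applies. ❑

## 3 ELICITATION AND PREFERENTIAL CONSISTENCY

### 3.1 Questions

**Definition 1.** A **choice question** asks for the first edge, BEST($S$), or the last edge, WORST($S$), of a non-empty set $S$ in the order $\sigma$. A **pivot question** asks whether some edge of $S$ precedes an edge $p$ in $\sigma$, or whether some edge of $S$ follows $p$.

Choice questions are those of best–worst scaling [17]. Pivot questions are the group tests used in [16] to find a minimum with $O(\log^2m)$ tests in expectation. A pairwise comparison is a pivot question with $|S|=1$. Every pivot question is answered by one choice question on $S+p$.

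All our strategies, randomized or not, must always return $x^*$. The **cost** of a strategy is its expected number of questions for the worst $\sigma$.

**Property 2.** On every instance, a strategy using yes/no questions of any kind has cost at least $\log N$.

**Proof:** Choose one linear extension per maximal solution, and draw $\sigma$ uniformly among them. For fixed random bits, they reach $N$ distinct leaves of a binary tree, whose average depth is at least $\log N$. ❑

### 3.2 Consistency and counting

Let $A$ be initial and $e\notin A$. The largest value of $e$ in a maximal solution of $[A,E]$ is $r(e\mid A\cup C(e))$, obtained by listing $e$ as early as possible. For a base $x$, define
$$R_x(A)=\{e\notin A:\ r(e\mid A\cup C(e))>x_e\}.$$
This set can only shrink when $A$ grows. In a graph, it consists of the edges outside the tree $x$ which pass Joseph's consistency test [10, Theorem 3] once $A$ is contracted.

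**Lemma 2.** Let $A\subseteq X\subseteq I$, with $A$ and $I$ initial. If $I\setminus X$ does not meet $R_x(A)$, then $\delta_x(I)\le\delta_x(X)$.

**Proof:** Add the edges of $I\setminus X$ to $X$ in the order $\tau$. Each edge $e$ joins a superset of $A\cup C(e)$, so it increases $r$ by at most $x_e$. ❑

The next lemma will let us charge questions to $\log N$.

**Lemma 3.**

(a) If $Y_0\subseteq\dots\subseteq Y_t$ are initial, then $\sum_{i=1}^t\log N(Y_{i-1},Y_i)\le\log N$.

(b) If $y,y'$ are maximal solutions and $y_e>y'_e$ for all $e$ in an antichain $S$, then $|S|\le\log N$.

**Proof:** (a) Linear extensions of the sections can be chosen independently, concatenated, and completed to a linear extension of $E$.

(b) Let $y=g(\rho)$ and $y'=g(\rho')$, for linear extensions $\rho,\rho'$. For $J\subseteq S$, list ${\uparrow}J$ in the order $\rho$, then the other edges in the order $\rho'$.

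An edge $e\in J$ is preceded only by $\rho$-predecessors, so its value is at least $y_e$. An edge $e\in S\setminus J$ lies outside ${\uparrow}J$. It is thus preceded by all its $\rho'$-predecessors, and its value is at most $y'_e$. Hence the $2^{|S|}$ solutions obtained are distinct. ❑

## 4 THE ELICITATION PROBLEM WITH CHOICE QUESTIONS

**Theorem 1.** *On every instance, a deterministic strategy with unrestricted computation finds $x^*$ by at most $2\lfloor\log N\rfloor$ choice questions.*

The strategy tests a median of the remaining solutions, as do the halving methods of learning theory [6, 15]. If the user contradicts the median, half of the solutions disappear. If the user confirms it, a section with at least two solutions can be split off, which also halves $N$.

**Proof:** It suffices to give a round of two questions which reduces the problem to an instance with at most $N/2$ maximal solutions.

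Choose a base $x$ minimizing $\sum_y\|x-y\|_1$, where $y$ ranges over the maximal solutions. Put $R=R_x(\emptyset)$. If $R$ is empty, all initial sets are tight by Lemma 2, so $x^*=x$ and we stop. Otherwise, ask for
$$f=\mathrm{BEST}(R),\qquad\text{then}\qquad b=\mathrm{WORST}(T),\quad\text{where }T=T_x(f).$$
Let $\rho$ be any linear extension agreeing with both answers, and let $Q$ be the set of edges preceding $f$ in $\rho$. Since $Q$ misses $R$, Lemma 2 shows that $Q$ and all shorter prefixes are tight for $x$.

*Case $b\ne f$.* The sets $Q+f$ and $T-b$ contain $f$ but not $b$, so neither is tight. Therefore
$$g(\rho)_f=r(Q+f)-x(Q)>x_f,\qquad g(\rho)_b\le r(b\mid T-b)=x(T)-r(T-b)<x_b. \tag{1}$$
Let $n_f$ count the maximal solutions with $y_f>x_f$, and $n_b$ those with $y_b<x_b$. Replacing $x$ by the base $x+\mathbf 1_f-\mathbf 1_b$ changes the minimized sum by $(N-2n_f)+(N-2n_b)$. Hence $n_f+n_b\le N$.

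Add both answers to $\succ$ and take the transitive closure. By (1), at most $\min(n_f,n_b)\le N/2$ maximal solutions remain.

*Case $b=f$.* Take $\rho=\sigma$. Now $Q+f=Q\cup T$ is tight, so $x^*$ and $x$ agree on $Q+f$. The set $F={\uparrow}T$ lies in $Q+f$, and Lemma 2 gives $\delta_x(F)\le\delta_x(T)=0$. Thus $x^*$ is known on $F$, and $F$ is tight for $x^*$. By Lemma 1, the rest of $x^*$ is the greedy solution of $\sigma$ in the section $[F,E]$.

The section $[\emptyset,F]$ has a maximal solution with value $x_f$ at $f$. It has another with a larger value, because $f\in R$. So $N(\emptyset,F)\ge2$, and $N(F,E)\le N/2$ by Lemma 3(a). ❑

**Corollary 1.** *On every instance of width $w$, the optimal cost with pairwise comparisons lies between $\log N$ and $2(w-1)\log N$.*

**Proof:** BEST($S$) is among the undominated edges of $S$. These form an antichain, so $w-1$ comparisons find it. The case of WORST($S$) is symmetric. ❑

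## 5 GLOBAL PREFERENTIAL CONSISTENCY AND PIVOT QUESTIONS

### 5.1 A polynomial-time algorithm

The median of § 4 depends on all the maximal solutions. Our main result avoids listing, counting or sampling them.

**Theorem 2.** *On every instance, the randomized algorithm ELICIT of Figure 2 always returns $x^*$ and runs in polynomial time. For every $\sigma$, it asks $O(\log N\log^2m)$ pivot questions in expectation.*

Call the prefixes of $\sigma$ **cuts**. We represent a cut as $\emptyset$, as $E$, or as the prefix $D_p$ ending with a named edge $p$. We do not compute the members of $D_p$. One pivot question decides whether a set meets $D_p$, and one decides whether it is contained in $D_p$.

Bisection therefore finds the first edge of a given list lying inside a cut, or reports that there is none, with at most $\lceil\log(m+1)\rceil$ questions. The same holds for the first edge outside the cut. We call either operation a **search**.

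The algorithm makes more and more cuts tight for a maximal solution $x$. When all cuts are tight, $x=x^*$. The cuts are chosen by random pivots, as in Quicksort [9]. The main point is that a whole level of cuts can be made tight with $O(\log N)$ searches.

Three lemmas prepare the proof. The first uses the standard dependence digraph of a base [3, 8].

**Lemma 4.** Given a base $x$, one can compute in polynomial time, without any question:

(a) the smallest tight initial set $\mathrm{cl}_x(A)$ containing a given set $A$;

(b) a maximal solution NORMALIZE($x$) for which every initial set tight for $x$ is still tight.

**Proof:** Draw an arc to each edge $e$ from every member of $C(e)\cup T_x(e)$. The tight initial sets are exactly the sets without an entering arc. This gives (a).

List the strong components in topological order, and each component in the order $\tau$. This is a linear extension; let $x'$ be its greedy solution. The union of the first $j$ components is tight for both $x$ and $x'$, for every $j$. So $x$ and $x'$ have the same sum on each component. Every initial set tight for $x$ is a union of components, which gives (b). ❑

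In Figure 1, both procedures require a maximal solution $x$, a cut $D$, and an explicit initial set $Y\subseteq D$ which is tight for $x$. Each while loop uses one search per selected edge, and one more to stop.

---

COVER($x,Y,D$)

(1) $A\leftarrow Y$
(2) **while** $R_x(A)\cap D\ne\emptyset$ **do** select its $\tau$-last edge $f$; $A\leftarrow A\cup{\uparrow}f$
(3) **return** $(A,F)$, where $F=\mathrm{cl}_x(A)$

REPAIR($x,Y,D$)

(4) $(A,F)\leftarrow$ COVER($x,Y,D$); $L\leftarrow F$
(5) **while** some $b\in L\setminus D$ satisfies $r(b\mid L\setminus{\downarrow}b)<x_b$ **do** select the $\tau$-first such $b$; $L\leftarrow L\setminus{\downarrow}b$
(6) $x'\leftarrow x$
(7) **for each** $a\in A$ **do for each** $z\in F\setminus L$ **do** $x'\leftarrow x'+\varepsilon(\mathbf 1_a-\mathbf 1_z)$, with the largest $\varepsilon$ keeping $x'$ a base
(8) **return** (NORMALIZE($x'$), $F$)

---

**Figure 1.** Making one cut tight.

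**Lemma 5.** The output of COVER satisfies $A\subseteq D$ and $R_x(A)\cap D=\emptyset$. The set $F$ lies in every cut which contains $D$ and is tight for $x$. Line 2 selects at most $\log N(Y,F)$ edges.

**Proof:** Only the last assertion needs an argument. Let $f_1,\dots,f_k$ be the selected edges, and $Y=A_0\subset\dots\subset A_k$ the successive values of $A$.

For $i<j$, the edge $f_j$ was already eligible at step $i$. So it precedes $f_i$ in $\tau$, which excludes $f_i\succ f_j$. It also lies outside $A_i$, which excludes $f_j\succ f_i$. The selected edges thus form an antichain.

List $A_1\setminus A_0,\dots,A_k\setminus A_{k-1},F\setminus A_k$, each in the order $\tau$. The resulting maximal solution of $[Y,F]$ gives $f_j$ the value $r(f_j\mid A_{j-1}\cup C(f_j))>x_{f_j}$. By Lemma 1, $x$ also restricts to a maximal solution of $[Y,F]$. Apply Lemma 3(b) to this section. ❑

**Lemma 6.** Line 5 selects at most $\log N(Y,F)$ edges. The solution returned by REPAIR is maximal. The sets $D$ and $F$ are tight for it, and so is every cut that was tight for $x$.

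**Proof:** *Number of selections.* Let $b_1,\dots,b_k$ be the selected edges, and $F=L_0\supset\dots\supset L_k$ the successive values of $L$. These sets are initial. They all contain $F\cap D$, because ${\downarrow}b$ misses $D$ whenever $b\notin D$.

By submodularity, the set of eligible edges only shrinks. So, for $i<j$, the edge $b_j$ follows $b_i$ in $\tau$ and lies outside ${\downarrow}b_i$. The selected edges thus form an antichain in $F\setminus Y$.

List $L_k\setminus Y,L_{k-1}\setminus L_k,\dots,L_0\setminus L_1$, each in the order $\tau$. This gives $b_j$ a value at most $r(b_j\mid L_j)<x_{b_j}$. Lemmas 1 and 3(b) yield $k\le\log N(Y,F)$.

*Preserved tight sets.* Each transfer of line 7 moves weight from an edge outside $D$ to an edge of $D$, hence to an earlier edge in $\sigma$. So no cut loses weight, and tight cuts stay tight. Both edges lie in $F$, so $F$ stays tight too.

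*Tightness of $D$.* By Properties 1(c), the transfer $(a,z)$ leaves a tight set containing $a$ but not $z$. Further transfers to $a$ cannot lower its weight. When $a$ has been processed, intersecting these sets with $F$ gives a tight set $X_a$ with $a\in X_a\subseteq L$. It stays tight, because weight is only removed outside $L$.

Hence $X=\bigcup_{a\in A}X_a$ is tight for the final $x'$, and $A\subseteq X\subseteq L$. The total weight transferred is therefore $\delta_x(X)$, and
$$x'(D)=x(D)+\delta_x(X). \tag{2}$$

Remove the edges of $X\setminus D$ from $X$ in the reverse order of $\tau$. When $b$ is removed, the remaining set $X'$ lies in $L\setminus{\downarrow}b$. Since line 5 has stopped, $r(b\mid X')\ge r(b\mid L\setminus{\downarrow}b)\ge x_b$. So no removal increases $\delta_x$, and
$$\delta_x(X)\ge\delta_x(X\cap D)\ge\delta_x(D),$$
the second inequality following from Lemmas 2 and 5. With (2), this shows that $D$ is tight for $x'$.

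All cuts and the set $F$ are initial, so Lemma 4(b) completes the proof. ❑

The main algorithm maintains a list of **windows** $(D^-,D^+,U)$. Here $D^-\subseteq D^+$ are cuts, and $U$ is an explicit set from which future pivots are taken. The windows are ordered from left to right, so that $D_1^-\subseteq D_1^+\subseteq D_2^-\subseteq\cdots$. One iteration of the main loop is a **phase**.

---

ELICIT($r,\succ$)

(1) $x\leftarrow g(\tau)$; **if** $R_x(\emptyset)=\emptyset$ **then return** $x$
(2) start with the single window $(\emptyset,E,E)$
(3) **while** there is a window **do**
(4) &emsp; $Y\leftarrow\emptyset$ &emsp; *% filtering pass*
(5) &emsp; **for each** window $(D^-,D^+,U)$, from left to right, **do**
(6) &emsp;&emsp; $(A^-,Y^-)\leftarrow$ COVER($x,Y,D^-$)
(7) &emsp;&emsp; $(A^+,Y^+)\leftarrow$ COVER($x,Y^-,D^+$); $Y\leftarrow Y^+$
(8) &emsp;&emsp; $U\leftarrow U\cap(R_x(Y^-)\cup Y^+)$
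(9) &emsp;&emsp; **if** line 7 selected no edge, **or else** $U\cap(D^+\setminus D^-)=\emptyset$, **then** discard the window
(10) &emsp;&emsp; **otherwise** draw its pivot $p$ uniformly in $U\cap(D^+\setminus D^-)$
(11) &emsp; $Y\leftarrow\emptyset$ &emsp; *% splitting pass*
(12) &emsp; **for each** window that received a pivot $p$, from left to right, **do**
(13) &emsp;&emsp; $(x,Y)\leftarrow$ REPAIR($x,Y,D_p$)
(14) &emsp;&emsp; replace the window by $(D^-,D_p,U-p)$ and $(D_p,D^+,U-p)$
(15) **return** $x$

---

**Figure 2.** An algorithm solving the elicitation problem with pivot questions.

**Proof (Theorem 2):** If line 1 returns, all initial sets are tight by Lemma 2. Then $x=x^*$, and no question is asked. Otherwise $N\ge2$, and we put $\lambda=\log N\ge1$.

*Invariants.* Call an edge $e\in D^+\setminus D^-$ **settled** in its window if equality holds in
$$r(e\mid D^-\cup C(e))\ \ge\ r(e\mid D^+\setminus{\downarrow}e). \tag{3}$$
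When the window shrinks, the left side cannot increase and the right side cannot decrease. So a settled edge stays settled. We maintain two invariants.

(I1) The solution $x$ is maximal. Every cut which is not strictly between the two ends of a window is tight for $x$.

(I2) In each window, every edge of $D^+\setminus D^-$ outside $U$ is settled, except possibly the $\sigma$-last edge of $D^+$.

Both hold after line 2. When no window remains, (I1) gives $x=x^*$.

By (I1), the ends of all windows are tight. Lemma 5 then gives $Y^-\subseteq D^-$ and $Y^+\subseteq D^+$ in lines 6 and 7. It also shows that the set $Y$ returned in line 13 lies in $D^+$, and this set is tight for the new $x$ by Lemma 6. Hence every call meets its requirements.

*Line 8 preserves (I2).* By Lemmas 2 and 5,
$$\text{every initial set }I\text{ with }Y^+\subseteq I\subseteq D^+\text{ is tight.} \tag{4}$$
Let $e\in D^+\setminus D^-$ lie outside $R_x(Y^-)\cup Y^+$. Then (4) applies to $I=D^+\setminus{\downarrow}e$ and to $I+e$. Therefore
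$$r(e\mid I)=x_e\ge r(e\mid Y^-\cup C(e))\ge r(e\mid D^-\cup C(e)),$$
and $e$ is settled.

*Line 9 preserves (I1).* If line 7 selected no edge, then $Y^+=Y^-\subseteq D^-$. By (4), all cuts in the window are tight.

Suppose instead that $U$ misses $D^+\setminus D^-$. By (I2), all edges of the window are settled, except possibly the last. The value $x^*_e$ lies between the two sides of (3), and so does $x_e$, by Lemma 1. Thus $x$ and $x^*$ agree on the settled edges. Since $D^-$ is tight, so is every cut strictly between $D^-$ and $D^+$.

*Lines 13 and 14 preserve both invariants.* For (I1), this is Lemma 6. For (I2), the edge $p$ removed from $U$ is the last edge of the left window. The last edge of the old window, unless it is $p$, is the last edge of the right window.

*Drawing a pivot.* The set $R_x(Y^-)\subseteq R_x(A^-)$ misses $D^-$, and $Y^+$ lies in $D^+$. List $U$ in a fresh uniformly random order. Search for the first edge of $U\cap R_x(Y^-)$ inside $D^+$, and for the first edge of $U\cap Y^+$ outside $D^-$.

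If both searches fail, $U$ misses the window. Otherwise the earlier result is the first listed edge of $U\cap(D^+\setminus D^-)$, which is uniformly distributed in this set. So two searches implement lines 9 and 10.

*Cost of a phase.* In the filtering pass, the successive sets $Y^-,Y^+$ form an increasing chain. By Lemmas 5 and 3(a), the whole pass selects at most $\lambda$ edges. Hence line 7 selects an edge in at most $\lambda$ windows, and no phase starts with more than $2\lambda$ windows. The pass uses at most $\lambda$ searches for selections, $4\lambda$ to stop the loops, and $2\lambda$ for the pivots.

In the splitting pass, the successive sets $Y$ again form an increasing chain. By Lemmas 5, 6 and 3(a), this pass uses at most $2\lambda$ searches for selections, and $2\lambda$ to stop the loops. A phase therefore asks at most $11\lambda\lceil\log(m+1)\rceil$ questions.

*Number of phases.* Give each window the size $s=|U\cap(D^+\setminus D^-)|$. Filtering does not increase it. Splitting replaces $s$ by $j-1$ and $s-j$, with $j$ uniform in $\{1,\dots,s\}$, and
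$$\mathbb E\big[(j-1)^2+(s-j)^2\big]=\frac{(s-1)(2s-1)}3\le\frac23s^2.$$
After $k$ phases, the sum of the squared sizes thus has expectation at most $(2/3)^km^2$. Once this sum is zero, the next phase discards every window. So more than $k+1$ phases occur with probability at most $(2/3)^km^2$, and the expected number of phases is $O(\log m)$.

Finally, the largest size decreases at each phase, so there are never more than $m+1$ phases. Each takes polynomial time, by Properties 1 and Lemma 4. ❑

The algorithm comes close to an optimum which it cannot even estimate.

**Property 3.** Unless P = NP, for any $\varepsilon>0$, neither $\log N$ nor the optimal cost with pivot questions can be approximated within a factor $m^{1-\varepsilon}$ in polynomial time, even for graphs.

**Proof:** Given a simple graph $\Gamma$ with $n$ vertices, build a path of $n$ pairs of parallel edges $a_v,b_v$. Put $a_u\succ b_v$ whenever $u$ and $v$ are adjacent in $\Gamma$. A spanning tree is described by the set $J$ of vertices $v$ for which it contains $b_v$.

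Two adjacent vertices $u,v\in J$ would force the cyclic order $b_u,a_u,b_v,a_v,b_u$. If $J$ is independent, the tree is obtained by listing the $a_v$ with $v\notin J$, the $b_v$ with $v\in J$, the other $a_v$, and the other $b_v$. So $N$ counts the independent sets of $\Gamma$.

Hence $\alpha\le\log N\le\alpha\log(n+1)$, where $\alpha$ is the independence number of $\Gamma$. Approximating $\alpha$ within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [21]. The assertion on the optimal cost follows from Property 2 and Theorem 2. ❑

### 5.2 Lower bounds

Let $G_{k,s}$ be a path of $k$ bundles of $s\ge2$ parallel edges. Each edge is preferred to all edges of later bundles, and the edges of one bundle are incomparable. Then $m=ks$, $w=s$ and $N=s^k$.

**Theorem 3.** *On $G_{k,s}$:*

*(a) every strategy with choice questions has cost at least $k$, which equals $\log N$ for $s=2$;*

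*(b) every deterministic strategy with pivot questions has cost at least $k(s-1)$;*

*(c) every randomized strategy with pivot questions has cost $\Omega(k\log^2s)$, which is $\Omega(\log N\log m)$ for $k\le s$.*

**Proof:** The answer to a question depends on the order inside only one bundle. For a choice question, this is the first or the last bundle meeting $S$. For a pivot question, it is the bundle of $p$. This proves (a).

For (b), an adversary gives each new pivot the worst free position in its bundle, which determines the answers. The best edge of a bundle stays undetermined until $s-1$ of its edges have been pivots.

For (c), Property 2 covers bounded $s$, so let $s$ be large. Order the bundles uniformly and independently. By fixing the random bits and the orders of the other bundles, it suffices to treat $k=1$ and a deterministic strategy.

Append the output to the sequence of pivots. Call a member of this sequence a *record* if it is better than all earlier members. Let $q_i$ be the position in $\sigma$ of the $i$-th record, with $q_0=s+1$. This sequence ends at $1$.

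Permuting the edges in the first $q_{i-1}-1$ positions changes nothing until the $i$-th record has been named. So, given the previous positions, $q_i$ is uniform in $\{1,\dots,q_{i-1}-1\}$. Such a sequence visits each position $j$ independently with probability $1/j$. By Chebyshev's inequality, with probability $1-o(1)$, at least $h=\lceil(\ln s)/4\rceil$ records lie in the first $\sqrt s$ positions.

Put $t=\lfloor(\ln s)^2/8\rfloor$. The decision tree has at most $2^t$ leaves of depth at most $t$, and the path to each names at most $t+1$ edges. The probability that one of these paths names $h$ edges among the first $\sqrt s$ is at most
$$2^t\left(\frac{t+1}{\sqrt s}\right)^h=o(1).$$
Hence more than $t$ questions are asked with probability $1-o(1)$. ❑

## 6 CONCLUSION AND PERSPECTIVES

When the user can answer questions about sets of edges, the length of the dialogue is governed by $\log N$, up to a factor $O(\log^2m)$, whatever the graph and the preference relation. Preferential consistency, applied to contracted instances and combined with its dual test, reaches this bound in polynomial time. Only submodularity was used, so the same holds for matroid bases and polymatroid allocations.

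Three problems remain open. First, with pivot questions, the worst ratio between the optimal cost and $\log N$ lies between $\Omega(\log m)$ and $O(\log^2m)$, and we have not closed this gap. Next, we do not know whether $O(\log N)$ choice questions can be generated in polynomial time. Finally, with pairwise comparisons and unbounded width, $\log N$ no longer measures the cost, and a strategy close to the optimum on every instance is still to be found.
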